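# Frozen Concept Modules: Tight bounds on the price of modular growth with linear heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Concept-based Models (F-CMs) grow by attaching new concept modules to a shared encoder. Once the clients that supervise a concept have left, its module stays fixed while the encoder keeps changing. We determine how much accuracy this must cost, in the worst case, for linear concept heads under population squared loss. We compare a model of latent width $d$ whose heads are frozen on arrival with a fully retrained model of width $k\le d$. For deterministic training rules, the best possible ratio of total concept errors is exactly $\rho=(d+1)/(d+1-k)$. For randomized rules and concept sequences fixed in advance, it is $\Theta(1+\log\rho)$. At equal width, the price of freezing is therefore $k+1$ without randomization and $\Theta(\log(k+1))$ with it. In contrast, freezing costs nothing for the error of the worst unit-norm linear task over the concepts. The lower bounds hold for arbitrary encoders and unlimited access to past data. The upper bounds hold at all times, up to an arbitrarily small additive term, and use real-valued heads of unrestricted norm. No bound depends on the number of concepts or on the input dimension.

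## 1 Introduction

Concept-based Models (CMs) predict a task through human-interpretable variables, each computed by its own module from a shared latent representation [2]. Fenoglio et al. [1] recently introduced F-CMs, which train such models in a federation whose concept set grows over time. Their design is modular. A new concept receives a new module, and a module that no participating client supervises or rewires keeps its parameters. In their experiments this approach comes close to centralized training, and they propose even greater modularity as a direction for future work.

Modularity has a cost that better optimization cannot remove. A frozen module reads the latent representation in a way that was chosen before later concepts were known. The encoder has a fixed width and must serve all such modules at once. It is not clear whether the resulting error can be kept within any bounded factor of full retraining. Indeed, the natural rule of fitting each new module and the encoder optimally does not achieve this (Section 2.3).

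We determine this cost for linear heads and squared loss. Our contributions are as follows.

- We show that choosing frozen heads is **equivalent to maintaining an increasing matrix**, which we call an error budget, subject to one constraint on eigenvalue signs.
- We prove that the **deterministic price is exactly $\rho=(d+1)/(d+1-k)$**. In the hard example, the explained fraction of concept variance tends to zero, while retraining at the same width explains at least $d/(d+1)$.
- We prove that the **randomized price is $\Theta(1+\log\rho)$** for sequences fixed in advance. The upper bound is our main technical result. It uses a matrix analogue of the marking algorithm for paging.
- We show that the **worst linear task pays no price**: in operator norm, frozen heads match full retraining at the same width.

All upper bounds allow an arbitrarily small additive error and heads of arbitrary norm.

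The model coincides with online PCA as formulated by Karnin and Liberty [3], and our results improve the guarantees known there. To our knowledge, the best earlier ratio for total error was $(d-1)/(d-k-1)$, which needs randomization and $d\ge k+2$ [9]. Our deterministic ratio is smaller, and our randomized ratio is logarithmic in it.

## 2 Preliminaries

### 2.1 Concept-based Models with linear heads

Let $\varphi(x)\in\mathbb R^D$ be input features with $\mathbb E[\varphi(x)\varphi(x)^\top]=I$. A concept is a function $\langle c,\varphi(x)\rangle$, which we identify with $c\in\mathbb R^D$. Every finite family of square-integrable concepts has this form for a suitable $\varphi$.

The *encoder* computes $z=U^\top\varphi(x)\in\mathbb R^d$, with $U\in\mathbb R^{D\times d}$. A concept module with *head* $h\in\mathbb R^d$ predicts $\langle h,z\rangle$. Its population squared error is $\|c-Uh\|^2$.

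**Nonlinear encoders and graphs.** Projecting each coordinate of a square-integrable encoder onto the span of the features cannot increase any of these errors. Our lower bounds therefore cover all such encoders. They also cover graph-based CMs whose frozen modules are linear in $z$ and in the predictions of earlier concepts, since substitution turns each module into a fixed head.

### 2.2 Notation

We write $A\preceq B$ if $B-A$ is positive semidefinite (PSD). The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$. The matrix $A_+$ is obtained by setting the negative ones to zero, and $n_+(A)$ counts the positive ones. For a $D\times D$ matrix, $n_+(A)\le d$ holds exactly when $w^\top Aw\le0$ on some subspace of dimension at least $D-d$. The orthogonal projector onto a subspace $V$ is $P_V$.

### 2.3 Problem Setting

Concepts $c_1,c_2,\dots$ arrive one at a time. Each is supervised by a client that then leaves. A *rule* sees $c_1,\dots,c_t$ and chooses a head $h_t\in\mathbb R^d$, which never changes afterwards. The encoder is refitted optimally after every arrival. We place no limit on memory or computation, so any loss is due to freezing alone.

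Let $C_t=[c_1\cdots c_t]$, $H_t=[h_1\cdots h_t]$ and $S_t=C_tC_t^\top$. The total error of the rule, and that of the best retrained model of width $k$, are

$$
\mathrm{err}_t=\min_U\|C_t-UH_t\|_F^2,\qquad \mathrm{OPT}_k(t)=\sum_{i>k}\lambda_i(S_t).
$$

A rule is *$\alpha$-competitive* if there is a constant $a$ such that

$$
\mathbb E[\mathrm{err}_t]\le\alpha\,\mathrm{OPT}_k(t)+a
$$

for every fixed sequence and every $t$. Let $\alpha_{\rm det}$ and $\alpha_{\rm rand}$ be the infima of the ratios attainable in every dimension $D$ by deterministic and by randomized rules. Throughout, $1\le k\le d<D$ and

$$
s=d+1-k,\qquad \rho=\frac{d+1}{s}.
$$

**Optimal training at each arrival is not competitive.** Consider the rule that chooses $h_t$ to minimize $\mathrm{err}_t$. Present $\sqrt2e_1,\dots,\sqrt2e_d$, followed by copies of $e_{d+1}$. The first $d$ heads are linearly independent.

Suppose all earlier copies received the zero head. The new head adds to $\ker H_t$ one unit vector $y$, supported on $\{1,\dots,d,t\}$, and increases the error by $\|C_ty\|^2=2-y_t^2$. This is minimized only by $h_t=0$. Hence $\mathrm{err}_t=t-d$, whereas $\mathrm{OPT}_k(t)\le2d$. This is the known failure of incremental SVD [12].

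## 3 The Price of Frozen Modules

We state the results here and give the proofs in Appendix A.

### 3.1 From Heads to Error Budgets

The least-squares encoder $U_t=C_tH_t^\dagger$ leaves the residual $C_t-U_tH_t=C_tP_{\ker H_t}$. Define

$$
\mathrm{Res}_t=C_tP_{\ker H_t}C_t^\top,\qquad\text{so that}\qquad \mathrm{err}_t=\operatorname{tr}\mathrm{Res}_t .
$$

An *error budget* is a sequence of PSD matrices with

$$
R_1\preceq R_2\preceq\cdots\qquad\text{and}\qquad n_+(S_t-R_t)\le d\quad\text{for all }t.
$$

It is *online* if $R_t$ is computed from $c_1,\dots,c_t$ and possibly random coins.

**Lemma 3.1 (Heads and budgets).**

1. For every rule, $(\mathrm{Res}_t)$ is an online error budget, and $S_t-\mathrm{Res}_t$ is PSD of rank at most $d$.
2. For every online error budget $(R_t)$ and every $\eta>0$, there is a rule with $\mathrm{Res}_t\preceq R_t+\eta I$ for all $t$. It uses no additional randomness.

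Thus the only effect of freezing is that error, once accepted in some direction, can never be recovered.

### 3.2 Deterministic Rules

**Theorem 3.2.** We have $\alpha_{\rm det}=\rho$. More precisely:

1. For every deterministic rule, there is a sequence of unit vectors in $\mathbb R^{d+1}$ with $\mathrm{err}_t\ge t-d$ and $\mathrm{OPT}_k(t)\le t/\rho$ for all $t$.
2. For every $\eta>0$, there is a deterministic rule with $\mathrm{err}_t\le\rho\,\mathrm{OPT}_k(t)+\eta$ for all sequences and all $t$.

**One missing latent dimension can cost almost all accuracy.** In part 1, a model of width $d+1$ would be exact. Yet the frozen model explains at most a fraction $d/t$ of the total variance. The same construction defeats randomized rules if each new concept may depend on the heads already chosen.

**The extra width needed is known exactly.** A deterministic rule can be $(1+\varepsilon)$-competitive if and only if $d+1\ge k+k/\varepsilon$.

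### 3.3 Randomized Rules

**Theorem 3.3.** There is an absolute constant $c_0$ such that

$$
\frac12\Big(1+\ln\frac{1+\rho}{2}\Big)\ \le\ \alpha_{\rm rand}\ \le\ c_0\,(1+\ln\rho).
$$

For $d=k$, the lower bound improves to $1+\frac12+\dots+\frac1{k+1}$. The upper bound holds with any additive constant $\eta>0$.

**At equal width, no rule stays within a constant factor of retraining.** The lower bound is independent of the optimizer, the initialization and the aggregation scheme. It applies to any variant of F-CMs whose modules are linear and frozen as in Section 2.

**Randomization reduces the price exponentially.** Our rule, *spectral marking*, protects the leading $d$ directions of $S_t$ and gives some of them up when new concepts need room. It draws these directions at random, favoring those in which little variance has accumulated. A small number of draws remains sufficient until a potential function halves, and the potential can halve only $O(1+\log\rho)$ times at each scale.

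### 3.4 Linear Tasks

A task $\sum_i w_i\langle c_i,\varphi(x)\rangle$, computed from the predicted concepts, has squared error $\|(C_t-U_tH_t)w\|^2$. Its maximum over unit vectors $w$ is the squared operator norm of the residual. By the Eckart–Young theorem, this is at least $\lambda_{d+1}(S_t)$ for every model of width $d$.

**Theorem 3.4.** For every $\eta>0$, there is a deterministic rule such that, for all sequences and all $t$,

$$
\|C_t-U_tH_t\|_{\rm op}^2\le\lambda_{d+1}(S_t)+\eta .
$$

This follows by applying Lemma 3.1 to the online error budget $R_t=\lambda_{d+1}(S_t)I$.

## 4 Related works

Our question comes from F-CMs [1]. Their analysis bounds gradient norms and treats unsupported modules as constants, so it does not compare the resulting model with a retrained one. Ji et al. [21] instead fit concept predictors from stored feature statistics as classes arrive. Peng and Risteski [19] study continual learning with a shared feature map and task-specific linear classifiers when an exact common representation exists. Backward-compatible training [20] fits a new encoder against an old classifier.

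Online PCA with irrevocable outputs was introduced by Boutsidis et al. [4], who require $U$ to be an isometry and obtain additive error. Later work obtains relative error at widths that exceed $k$ by logarithmic factors [5, 6]. Karnin and Liberty [3] allow an arbitrary $U$, as we do. They reach squared operator-norm error $\lambda_{k+1}+\varepsilon\lambda_1$ at width $O(k\varepsilon^{-2}\log t)$. Theorem 3.4 reduces the width to $k$, although it gives up their control over the norms of the outputs.

Random projections also yield frozen heads [7, 8]. For Gaussian projections, the analysis of Halko et al. [9] gives the ratio $(d-1)/(d-k-1)$. Consistent low-rank approximation [18] treats the complementary problem of limiting changes to the subspace, which in our model may move freely.

Several of our tools are borrowed. The budget in Theorem 3.2 is the matrix discarded by Frequent Directions, and its trace bound is due to Liberty [10] and Ghashami and Phillips [11]. Our contribution there is that irrevocable heads can realize this budget and that no deterministic rule does better. The use of inertia for low-rank approximation appears in van der Veen [16], and parallel sums are due to Anderson and Duffin [17].

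Our ratios mirror those for paging [13–15]. The hard sequences and the idea of random eviction within phases are modelled on that literature. The paging analyses do not apply directly, because the eigenvectors of $S_t$ rotate and there is no fixed set of pages.

## 5 Conclusions

For linear heads and squared loss, the worst-case price of frozen concept modules depends only on the two latent widths. We determined it exactly for deterministic rules and up to a constant factor for randomized ones. It vanishes for the worst linear task.

**Limitations and future work.** Our results do not cover the nonlinear heads and classification losses used in the experiments of [1], and they ignore sampling error. Our rules work in exact real arithmetic, store the vectors $c_t$, and may produce heads of very different magnitudes. The constant $c_0$ is large and has not been optimized. It remains open whether well-conditioned heads attain the same orders, and how the price falls when old heads may occasionally be rewritten.

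## References

[1] D. Fenoglio, A. Casanova, F. De Santis, G. Dominici, J. Schneider, P. Barbiero, G. De Felice, M. Langheinrich, M. Gjoreski. Federated concept-based models: Interpretable models with distributed supervision. arXiv:2602.04093, 2026.

[2] P. W. Koh et al. Concept bottleneck models. ICML, 2020.

[3] Z. Karnin, E. Liberty. Online PCA with spectral bounds. COLT, 2015.

[4] C. Boutsidis, D. Garber, Z. Karnin, E. Liberty. Online principal components analysis. SODA, 2015.

[5] A. Bhaskara, S. Lattanzi, S. Vassilvitskii, M. Zadimoghaddam. Residual based sampling for online low rank approximation. FOCS, 2019.

[6] V. Braverman et al. Near optimal linear algebra in the online and sliding window models. FOCS, 2020.

[7] T. Sarlós. Improved approximation algorithms for large matrices via random projections. FOCS, 2006.

[8] K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. STOC, 2009.

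[9] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[10] E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.

[11] M. Ghashami, J. Phillips. Relative errors for deterministic low-rank matrix approximations. SODA, 2014.

[12] M. Ghashami, A. Desai, J. Phillips. Improved practical matrix sketching with guarantees. ESA, 2014.

[13] D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. Communications of the ACM, 1985.

[14] A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, N. Young. Competitive paging algorithms. Journal of Algorithms, 1991.

[15] N. Young. On-line caching as cache size varies. SODA, 1991.

[16] A.-J. van der Veen. A Schur method for low-rank matrix approximation. SIAM Journal on Matrix Analysis and Applications, 1996.

[17] W. Anderson, R. Duffin. Series and parallel addition of matrices. Journal of Mathematical Analysis and Applications, 1969.

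[18] D. Woodruff, S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.

[19] B. Peng, A. Risteski. Continual learning: A feature extraction formalization, an efficient algorithm, and fundamental obstructions. NeurIPS, 2022.

[20] Y. Shen, Y. Xiong, W. Xia, S. Soatto. Towards backward-compatible representation learning. CVPR, 2020.

[21] Y. Ji, Y. Sun, Y. Zhuang, Y. Zhang. Retroactive concept bottleneck models for exemplar-free class-incremental learning. arXiv:2611.24445, 2026.

## A Algorithmic details and analysis

### A.1 Error budgets

*Proof of Lemma 3.1.*

**From heads to budgets.** For every $w\in\mathbb R^D$,

$$
w^\top\mathrm{Res}_t\,w=\min_{u\in\mathbb R^d}\sum_{i\le t}\big(\langle c_i,w\rangle-\langle h_i,u\rangle\big)^2 .
$$

The right-hand side is nondecreasing in $t$. Moreover, $S_t-\mathrm{Res}_t=C_t(I-P_{\ker H_t})C_t^\top$ is PSD of rank at most $d$. This proves part 1.

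**From budgets to heads.** Let $N_t=R_t+\eta I$ and $Z_t=N_t^{-1/2}C_t$. Define a quadratic form on $\mathbb R^t$ by

$$
Q_t(y)=\|y\|^2-\|Z_ty\|^2 .
$$

It has two properties.

- Since $N_t^{-1}\preceq N_{t-1}^{-1}$, we have $Q_t(y,0)\ge Q_{t-1}(y)$ for all $y\in\mathbb R^{t-1}$.
- The matrix $S_t-N_t$ is negative definite on a subspace of dimension $D-d$. Hence $Z_tZ_t^\top$, and therefore $Z_t^\top Z_t$, has at most $d$ eigenvalues that are at least one. So $Q_t$ has at least $t-d$ positive eigenvalues.

We maintain the invariant that $H_t$ has rank $\min(t,d)$ and that $Q_t$ is positive definite on $\ker H_t$. For $t\le d$, take $h_t=e_t$, so the kernel is trivial.

For $t>d$, let $K=\ker H_{t-1}\times\{0\}$, which has dimension $t-1-d$. By the first property, $Q_t$ is positive definite on $K$. Thus $\mathbb R^t$ is the direct sum of $K$ and its $Q_t$-orthogonal complement. By the second property and Sylvester's law of inertia, the complement contains a vector $y$ with $Q_t(y)>0$.

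The $Q_t$-Gram matrix of $y$ together with a basis of $K$ is positive definite, and it stays so under small perturbations of $y$. We may therefore assume that the last coordinate of $y$ is nonzero, and rescale to $y=(y',1)$. Set

$$
h_t=-H_{t-1}y'.
$$

Then $\ker H_t$ contains $K\oplus\mathbb Ry$. Both spaces have dimension $t-d$, so they are equal and the invariant holds.

The invariant gives $\|Z_tP_{\ker H_t}\|_{\rm op}\le1$, which is equivalent to $\mathrm{Res}_t\preceq N_t$. ∎

Applying the lemma with $\eta/D$ gives $\mathrm{err}_t\le\operatorname{tr}R_t+\eta$. For the upper bounds, it thus suffices to construct online error budgets of small trace.

### A.2 Deterministic rules

*Proof of Theorem 3.2.*

**Lower bound.** Let $D=d+1$ and $B_t=S_t-\mathrm{Res}_t$, with $B_0=0$. Since $B_{t-1}$ has rank at most $d$, we can choose a unit vector $c_t\in\ker B_{t-1}$. For a deterministic rule, this sequence can be computed in advance. Monotonicity of $\mathrm{Res}_t$ gives

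$$
0\preceq B_t\preceq B_{t-1}+c_tc_t^\top .
$$

The two terms on the right have orthogonal ranges, so $\|B_t\|_{\rm op}\le1$ by induction. Therefore $\operatorname{tr}B_t\le d$ and $\mathrm{err}_t\ge t-d$.

On the other hand, $\mathrm{OPT}_k(t)$ is the sum of the $s$ smallest among $d+1$ eigenvalues with total $t$. It is at most $t/\rho$. Letting $t\to\infty$ gives $\alpha_{\rm det}\ge\rho$.

**Upper bound.** We use the Frequent Directions recursion and repeat its short analysis [10, 11]. Starting from $B_0=0$, now set

$$
\delta_t=\lambda_{d+1}(B_{t-1}+c_tc_t^\top),\qquad B_t=(B_{t-1}+c_tc_t^\top-\delta_tI)_+,\qquad R_t=S_t-B_t .
$$

Each $B_t$ has rank at most $d$. The increment $R_t-R_{t-1}$ is $\delta_t$ times a projector of rank $d+1$. Hence $(R_t)$ is an online error budget. With $\Delta=\sum_{i\le t}\delta_i$, it satisfies

$$
\operatorname{tr}R_t=(d+1)\Delta,\qquad R_t\preceq\Delta I,\qquad R_t\preceq S_t .
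$$

Evaluate the trace in an eigenbasis of $S_t$. Using $R_t\preceq\Delta I$ on the first $k$ vectors and $R_t\preceq S_t$ on the others gives $(d+1)\Delta\le k\Delta+\mathrm{OPT}_k(t)$. Thus $\operatorname{tr}R_t\le\rho\,\mathrm{OPT}_k(t)$. ∎

### A.3 Lower bound for randomized rules

*Proof of the lower bounds in Theorem 3.3.* Fix integers $b,M\ge1$ and let $D=d+b$. Draw a uniformly random sequence of distinct indices $i_1,\dots,i_k\in\{1,\dots,D\}$. Present $e_1,\dots,e_D$, then $M$ copies of $e_{i_1}$, then $M$ copies of $e_{i_2}$, and so on. At the end, $\mathrm{OPT}_k=D-k$. Let $\mathrm{err}$ denote the final error of an arbitrary rule.

For $0\le j\le k$, let $S^{(j)}$ and $R^{(j)}$ be the values of $S_t$ and $\mathrm{Res}_t$ after the initial basis and $j$ groups of copies. Let $L_j=\{1,\dots,D\}\setminus\{i_1,\dots,i_j\}$. The matrix $S^{(j)}$ is diagonal, with entries $1$ on $L_j$ and $1+M$ elsewhere.

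**Error on the remaining coordinates.** Since $S^{(j)}-R^{(j)}$ has rank at most $d$, the PSD matrix $(S^{(j)})^{-1/2}R^{(j)}(S^{(j)})^{-1/2}$ has at least $b$ eigenvalues equal to one. Its trace is therefore at least $b$. Using $\operatorname{tr}R^{(j)}\le\mathrm{err}$, we obtain

$$
\sum_{i\in L_j}R^{(j)}_{ii}\ge b-\frac{\mathrm{err}}{M}. \tag{1}
$$

**Accumulation of the error.** Diagonal entries of the residual never decrease, so

$$
\mathrm{err}\ge\sum_{j=0}^{k-1}R^{(j)}_{i_{j+1},i_{j+1}}+\sum_{i\in L_k}R^{(k)}_{ii}.
$$

Given $i_1,\dots,i_j$ and the coins of the rule, $R^{(j)}$ is fixed and $i_{j+1}$ is uniform on $L_j$. Taking expectations and applying (1) gives

$$
\mathbb E[\mathrm{err}]\ge\Lambda\Big(b-\frac{\mathbb E[\mathrm{err}]}{M}\Big),\qquad \Lambda=1+\sum_{j=0}^{k-1}\frac1{D-j}.
$$

Hence $\mathbb E[\mathrm{err}]\ge b\Lambda/(1+\Lambda/M)$. Scaling all concepts by a large factor makes any additive constant negligible. Letting $M\to\infty$ then yields

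$$
\alpha_{\rm rand}\ge\frac{b\Lambda}{D-k}.
$$

For $d=k$ and $b=1$, this equals $\sum_{i=1}^{k+1}1/i$. In general, take $b=s$. Then $D-k=2s-1$ and

$$
\Lambda\ge1+\ln\frac{D+1}{D-k+1}=1+\ln\frac{1+\rho}2 . \qquad ∎
$$

### A.4 Algorithm

**Parallel sums.** For PSD matrices $S$ and $\Omega$, the parallel sum $S:\Omega$ is the PSD matrix defined by

$$
w^\top(S:\Omega)w=\min_{u+v=w}\big(u^\top Su+v^\top\Omega v\big).
$$

It is nondecreasing in both arguments, and it satisfies $S:\Omega\preceq S$ and $S:\Omega\preceq\Omega$. Moreover,

$$
n_+\big(S-2(S:\Omega)\big)=n_+(S-\Omega). \tag{2}
$$

To see this, diagonalize $S$ and $\Omega$ by a common congruence, which is possible for any two PSD matrices. If the diagonal entries are $a_i$ and $b_i$, those of $S:\Omega$ are $a_ib_i/(a_i+b_i)$, with $0/0=0$. The inequality $a_i>2a_ib_i/(a_i+b_i)$ holds exactly when $a_i>b_i$.

**Easy times and phases.** Write $\tau_t=\mathrm{OPT}_k(t)$ and $\sigma_t=\lambda_{d+1}(S_t)$. Both are nondecreasing, and $s\sigma_t\le\tau_t$. Call a time $t$ *easy* if $\sigma_t\le\tau_t/(d+1)$. At every time, define

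$$
R_t^{\rm easy}=2\Big(S_t:\frac{\tau_t}{d+1}I\Big).
$$

This matrix is nondecreasing. By (2), $n_+(S_t-R_t^{\rm easy})\le d$ at easy times. Evaluating its trace in an eigenbasis of $S_t$ gives

$$
\operatorname{tr}R_t^{\rm easy}\le2\Big(\frac{k\tau_t}{d+1}+\tau_t\Big)\le4\tau_t. \tag{3}
$$

For $\theta\in\{2^j:j\in\mathbb Z\}$, *phase $\theta$* consists of the times that are not easy and satisfy $\theta\le\sigma_t<2\theta$. For each phase, we construct a nondecreasing PSD matrix $R_t^\theta$. It starts at zero, changes only at times of its phase, and satisfies $n_+(S_t-R_t^\theta)\le d$ at those times. Then

$$
R_t=R_t^{\rm easy}+\sum_\theta R_t^\theta
$$

is an online error budget.

**Quantities within a phase.** We describe phase $\theta=1$. For any other phase, apply the same procedure to $S_t/\theta$ and multiply its output by $\theta$. All times below belong to the phase, so $1\le\sigma_t<2$.

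Let $V$ be spanned by $d$ leading eigenvectors of $S_t$ at the first time of the phase. Then

$$
S_t\succeq P_V \tag{4}
$$

throughout the phase. Set $\delta=10^{-6}$ and $\kappa=64^2$, and define

$$
G_t=(I+S_t)^{-1},\qquad A_t=P_VG_t|_V,\qquad \Psi_t=\operatorname{tr}\big(A_t-\tfrac1{12}I\big)_+,
$$

$$
q_t=\#\{i>d:\lambda_i(S_t)>\delta\}.
$$

Here $A_t$ is an operator on $V$ with $0\preceq A_t\preceq I$, and it is nonincreasing in $t$. Hence $\Psi_t\le d$ is nonincreasing. The count $q_t\ge1$ is nondecreasing.

The algorithm maintains a growing *released subspace* $W\subseteq V$, initially zero. Put $F=V^\perp\oplus W$. We call $W$ *safe at time $t$* if

$$
n_+(S_t-\kappa P_F)\le d .
$$

**Epochs.** The first time of the phase starts an epoch. An epoch starting at time $u$ is *final* if $\Psi_u\le s$, and it then lasts for the rest of the phase. Otherwise, the next epoch starts at the first time with $\Psi_t<\Psi_u/2$. There are at most $1+\log_2\rho$ non-final epochs.

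All eigenvectors are chosen deterministically. Thus $V$, the phases and the epochs depend only on the concept sequence.

> **Algorithm 1: Spectral marking, at time $t$ of the phase.**
>
> 1. If $t$ starts an epoch, set $u=t$. Fix an orthonormal eigenbasis $v_1,\dots,v_d$ of $A_u$, with eigenvalues $a_1,\dots,a_d$. If the epoch is final, flush.
> 2. While $W$ is not safe at time $t$:
>    - Independently draw an index $i$ with probability $p_i=(a_i-\frac1{12})_+/\Psi_u$, and add $v_i$ to $W$.
>    - If $\lceil\Psi_u\rceil$ draws have been made in this epoch, flush.
> 3. Output $R_t^1=2(S_t:\kappa P_F)$.
>
> To *flush* is to add to $W$ every $v_i$ with $a_i>\frac16$.

A flush adds at most $12\Psi_u$ dimensions, since each added vector contributes more than $1/12$ to $\Psi_u$.

### A.5 Theoretical analysis

We first give two sufficient conditions for safety. We then bound the dimension of $W$ and the trace of the output.

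**Lemma A.1 (Safety).** The subspace $W$ is safe at time $t$ if either of the following holds.

1. Every $v\in V\cap W^\perp$ satisfies $v^\top A_tv\le\frac16\|v\|^2$.
2. $W$ contains a subspace $W'$ of dimension $q_t$ on which $g^\top A_tg\ge\frac1{100}\|g\|^2$.

*Proof.* In each case, we find a subspace of dimension at least $D-d$ on which $w^\top S_tw\le\kappa\|P_Fw\|^2$.

**Case 1.** Let $\Pi$ project onto the eigenvectors of $S_t$ with eigenvalue below $2$. Its rank is at least $D-d$, and $G_t\succeq\Pi/3$. For $v\in F^\perp=V\cap W^\perp$, the hypothesis gives $\|\Pi v\|^2\le\frac12\|v\|^2$. Hence

$$
\|P_{F^\perp}\Pi\|_{\rm op}^2=\|\Pi P_{F^\perp}\|_{\rm op}^2\le\tfrac12 .
$$

Every $w$ in the range of $\Pi$ therefore satisfies $w^\top S_tw\le2\|w\|^2\le4\|P_Fw\|^2$.

**Case 2.** Let $L$ be spanned by the eigenvectors of $S_t$ with eigenvalue at most $\delta$. Its dimension is $D-d-q_t$. By (4), every $\ell\in L$ satisfies $\|P_V\ell\|\le10^{-3}\|\ell\|$.

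Consider $w=\ell+G_tg$ with $\ell\in L$ and $g\in W'$, and put $r=\|P_Fw\|$. Since $V^\perp\subseteq F$ and $\|G_t\|_{\rm op}\le1$,

$$
r\ge\|P_{V^\perp}\ell\|-\|g\|\ge\tfrac12\|\ell\|-\|g\| .
$$

Since $g\in F\cap V$,

$$
r\|g\|\ge\langle g,w\rangle\ge10^{-2}\|g\|^2-10^{-3}\|g\|\|\ell\| .
$$

The first inequality gives $\|\ell\|\le2r+2\|g\|$. Substituting it into the second yields

$$
\|g\|\le126\,r,\qquad \|\ell\|\le254\,r .
$$

In particular, $w=0$ forces $g=\ell=0$, so these vectors $w$ form a subspace of dimension $D-d$. Finally, $\|S_t^{1/2}G_t\|_{\rm op}\le\frac12$, and thus

$$
\|S_t^{1/2}w\|\le10^{-3}\|\ell\|+\tfrac12\|g\|\le64\,r . \qquad ∎
$$

After a flush, condition 1 holds for the rest of the phase, because $A_t\preceq A_u$. The loop in Algorithm 1 therefore terminates. By (2), the output satisfies $n_+(S_t-R_t^1)\le d$. It is nondecreasing because $S_t$ and $F$ only grow.

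**Lemma A.2 (Released dimensions).** At every time $t$ of the phase,

$$
\mathbb E[\dim W]\le832\,(1+\log_2\rho)\,q_t+12s .
$$

*Proof.* The final epoch contributes at most $12s$. Fix a non-final epoch starting at $u\le t$. Let $u'$ be its last time not exceeding $t$, and write $q=q_{u'}\le q_t$. Let $P$ project onto the eigenvectors of $A_{u'}$ with eigenvalue above $1/12$. None of these objects depends on the draws.

**Probability of a good draw.** Using $(A_u-\frac1{12}I)_+\succeq A_u-\frac1{12}I\succeq A_{u'}-\frac1{12}I$, we obtain

$$
\sum_ip_i\|Pv_i\|^2=\frac{\operatorname{tr}\big(P(A_u-\frac1{12}I)_+\big)}{\Psi_u}\ge\frac{\operatorname{tr}\big(P(A_{u'}-\frac1{12}I)\big)}{\Psi_u}=\frac{\Psi_{u'}}{\Psi_u}\ge\frac12 .
$$

Call $i$ *good* if $\|Pv_i\|^2\ge\frac14$. The other indices contribute at most $\frac14$ to the sum, so a draw is good with probability at least $\frac14$.

**Enough good draws ensure safety.** Suppose that $8q$ distinct good indices have been drawn. Their vectors are orthonormal, so the compression of $P$ to their span has trace at least $2q$. Its $8q$ eigenvalues lie in $[0,1]$. At least $q$ of them are at least $\frac18$, since otherwise the trace would be at most $(q-1)+q$.

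Let $g$ lie in the span of the corresponding eigenvectors. For every time $t'\le u'$ of the epoch,

$$
g^\top A_{t'}g\ge g^\top A_{u'}g\ge\tfrac1{12}\,g^\top Pg\ge\tfrac1{96}\|g\|^2 .
$$

Since $q_{t'}\le q$, condition 2 of Lemma A.1 holds. No further draw is made up to time $u'$.

**Bound on the number of draws.** If $\Psi_u<64q$, the epoch makes at most $\lceil\Psi_u\rceil\le64q$ draws. Otherwise, $p_i\le1/\Psi_u\le1/(64q)$ for all $i$. Until $8q$ distinct good indices have appeared, each draw then produces a new one with probability at least

$$
\frac14-\frac{8q}{64q}=\frac18 .
$$

In both cases, the expected number of draws up to time $u'$ is at most $64q$.

A flush in this epoch adds at most $12\Psi_u$ dimensions and occurs only after at least $\Psi_u$ draws. The epoch therefore contributes at most $13\cdot64q=832q$ dimensions in expectation. Summing over the epochs proves the claim. ∎

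**Lemma A.3 (Cost of a phase).** At every time $t$ of the phase,

$$
\operatorname{tr}R_t^1\le2(1+\kappa)\tau_t+2\kappa\dim W .
$$

*Proof.* Let $\Pi$ project onto $d$ leading eigenvectors of $S_t$. Then $\operatorname{tr}((I-\Pi)S_t)\le\tau_t$, as $k\le d$. Both $\Pi$ and $P_V$ have rank $d$, so (4) gives

$$
\operatorname{tr}(\Pi P_{V^\perp})=d-\operatorname{tr}(\Pi P_V)=\operatorname{tr}\big((I-\Pi)P_V\big)\le\tau_t .
$$

Now use $R_t^1\preceq2S_t$ on the range of $I-\Pi$, and $R_t^1\preceq2\kappa P_F$ on the range of $\Pi$. This gives

$$
\operatorname{tr}R_t^1\le2\tau_t+2\kappa\operatorname{tr}(\Pi P_F)\le2\tau_t+2\kappa(\tau_t+\dim W). \qquad ∎
$$

*Proof of the upper bound in Theorem 3.3.* Fix a sequence and a time $T$, and write $\tau=\tau_T$. All sums below run over the phases that have started by time $T$. Each of them satisfies $\theta\le\sigma_T\le\tau/s$.

Let $\tau^\theta$ be the value of $\tau_t$ at the last time $t\le T$ of phase $\theta$, and let

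$$
q^\theta=\#\{i>d:\lambda_i(S_T)>\delta\theta\}.
$$

After undoing the normalization, Lemmas A.2 and A.3 give

$$
\mathbb E[\operatorname{tr}R_T^\theta]\le2(1+\kappa)\,\tau^\theta+1664\,\kappa\,(1+\log_2\rho)\,\theta q^\theta+24\,\kappa\,s\theta .
$$

We sum the three terms separately.

**Bound on $\sum\tau^\theta$.** We have $\tau^\theta\le\tau$. Times of a phase are not easy, so also $\tau^\theta<2(d+1)\theta$. The phases with $\theta\le\tau/(d+1)$ thus contribute at most $4\tau$. At most $1+\log_2\rho$ phases have $\tau/(d+1)<\theta\le\tau/s$. Hence

$$
\sum_\theta\tau^\theta\le(5+\log_2\rho)\,\tau .
$$

**Bound on $\sum\theta q^\theta$.** Exchanging the order of summation gives

$$
\sum_\theta\theta q^\theta=\sum_{i>d}\ \sum_{\theta<\lambda_i(S_T)/\delta}\theta\le\frac2\delta\sum_{i>d}\lambda_i(S_T)\le\frac{2\tau}\delta .
$$

**Bound on $\sum s\theta$.** The values $\theta$ are distinct powers of two, each at most $\tau/s$. The sum is therefore at most $2\tau$.

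Together with (3), these bounds give

$$
\mathbb E[\operatorname{tr}R_T]\le c_0\,(1+\ln\rho)\,\mathrm{OPT}_k(T)
$$

for an absolute constant $c_0$. The construction does not depend on $T$. Lemma 3.1 turns it into a rule with $\mathbb E[\mathrm{err}_T]\le c_0(1+\ln\rho)\,\mathrm{OPT}_k(T)+\eta$ for every $T$. ∎
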